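\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Stable exactness of SDP relaxations]
{A characterization of stably exact semidefinite relaxations for
linear semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum-of-squares relaxations of a linear semi-infinite polynomial
program are called stably exact if, for each bound on the degree, one
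relaxation order solves all nearby programs. We characterize this
property for programs with an Archimedean description of the index
set, a Slater point, a nonempty bounded optimal set and regular active
indices. Regularity means linear independence of the active gradients,
strict complementarity, and no arc of active indices in a
one-dimensional stratum. It is automatic on spheres of dimension at
least two. Stable exactness holds if and only if every minimizer has
finitely many active indices and, at each of them, the lower level
Hessian has corank at most one, or has corank two and an associated
binary quartic is not the square of a positive semidefinite form. When
this fails, no other spectrahedral shadow of nonnegative polynomials
restores stable exactness. The same condition decides near which
polynomials with regular zeros the cones of nonnegative polynomials of
all degrees are spectrahedral shadows.
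\end{abstract}
\maketitle

\section{Introduction}
Our subject is the exact solution, by \emph{semidefinite programming}
(SDP), of the \emph{linear semi-infinite polynomial programming}
(LSIPP) problem
\begin{equation}\label{eq:P}
(P)\qquad\left\{
\begin{aligned}
p^*:=\inf_{x\in\RR^m}&\ c^Tx\\
\text{s.t.}&\ f_x(y):=a(y)^Tx+b(y)\ge0,\quad\forall y\in S.
\end{aligned}\right.
\end{equation}
Here $c\in\RR^m$, the functions $a_1,\dots,a_m,b$ are real polynomials
in $Y=(Y_1,\dots,Y_n)$, and the index set
\[
S:=\{y\in\RR^n\mid h_1(y)=\dots=h_l(y)=0,\ g_1(y)\ge0,\dots,g_s(y)\ge0\}
\]
is compact and defined by polynomials. We call $f_x$ the \emph{slack
polynomial} of $x$, and its zeros in $S$ the \emph{active indices}.
Polynomial optimization is the case $m=1$, $a=c=1$.

Guo and Sun \cite{GS} relax \eqref{eq:P} by asking that $f_x$ have a
Putinar certificate of order $k$. These SDP problems are dual to
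Lasserre's relaxations \cite{L01,L08}. Their values $p_k^{\sos}$
converge to $p^*$ under the Archimedean and Slater conditions. When $S$
is an interval, one order solves every problem of a given degree, and
this makes the compactness test of \cite{GS} complete in that case. It
is natural to ask where such uniform exactness persists for
higher-dimensional index sets.

The known general bounds on the order concern nondegenerate active
indices or curves. Nie \cite{Nie}, building on Marshall \cite{Mar},
proved finite convergence for polynomial optimization under linear
independence of the active gradients, strict complementarity and the
second order sufficient condition. Huang, Nie and Yuan \cite{HNY}
extended this to problems like \eqref{eq:P}. Kriel and Schweighofer
\cite[Theorem~37]{KS} bounded the order uniformly for separated
interior minimizers with quadratic growth, and Huang \cite{Hu} recently
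gave an explicit bound under Nie's three conditions. Scheiderer
obtained uniform bounds on nonsingular compact curves \cite{Scurve}. On
nonsingular compact surfaces he showed that certificates always exist
\cite{Ssurf}, but that their degrees are not uniformly bounded
\cite{Sdeg}. He also disproved the Helton--Nie conjecture \cite{HN}: if
$\dim S\ge2$, the polynomials of large degree that are nonnegative on
$S$ do not form a spectrahedral shadow \cite{Sshadow}. These results
leave open at which degenerate problems uniformity holds, and whether
another SDP formulation could succeed where the standard one fails.

We answer both questions for problems with regular active indices
(Definition~\ref{def:regular}). This keeps the first two of Nie's
conditions, excludes arcs of active indices in one-dimensional strata
of $S$, and makes no second order assumption. It always holds when $S$
is a manifold of dimension at least two defined by equations with
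independent gradients. Assume also the Archimedean and Slater
conditions and a nonempty bounded optimal set. Our main result,
Theorem~\ref{th:main}, says that in every degree a single order solves
all problems near \eqref{eq:P} \emph{if and only if} each minimizer $x$
has the following property.
\begin{quote}
There are finitely many active indices. At each of them the Hessian of
$f_x$ along the stratum has corank at most one, or it has corank two
and the residual quartic form on its kernel is not the square of a
positive semidefinite quadratic form.
\end{quote}
If the property fails, then in large degree no spectrahedral shadow of
nonnegative polynomials, used in place of the Putinar certificates,
solves all nearby problems. Theorem~\ref{th:cone} shows that the same
property decides near which polynomials with regular zeros the
Helton--Nie conjecture holds for the cones of nonnegative polynomials.

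The dividing line is not given by the order of vanishing. On a disc,
$Y_1^4+Y_2^4$ and $Y_1^2Y_2^2+Y_1^{100}+Y_2^{100}$ have the property,
while $(Y_1^2+Y_2^2)^2$ does not. Nor does $Y_3^2$ on the unit sphere
in $\RR^3$, although it is nondegenerate transversally to its circle of
zeros.

The proof has three main parts. First, we establish a version of
Hilbert's theorem on ternary quartics for convergent sequences of
analytic functions, by Chebyshev alternation and a count of zeros.
Second, real bitangents of plane quartics reduce every excluded type of
zero to one obstruction, a shrinking circle of approximate zeros.
Third, a curve of zeros forces the infinitely many independent
functions $1/(1+\delta Y_i)$ into a finite-dimensional space.

Section~\ref{sec:pre} contains the definitions. Sufficiency is proved
in Section~\ref{sec:suff} and the obstructions are constructed in
Section~\ref{sec:obs}. Section~\ref{sec:main} assembles the main
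theorems and gives examples, and Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

We write $\RR[Y]_d$ for the polynomials of degree at most $d$, and
$\Pd$ for those among them that are nonnegative on $S$. The set of
zeros of $f$ in $S$ is $Z(f)$. The symbol $\|\cdot\|$ denotes the
Euclidean norm of a vector, a matrix, or the coefficient vector of a
polynomial. We abbreviate positive semidefinite to psd. For
semialgebraic selection, stratification and generic analyticity we
refer to \cite{BCR}.

\subsection{Sums of squares and SDP relaxations}
Put $G:=\{g_1,\dots,g_s,\pm h_1,\dots,\pm h_l\}$. The quadratic module
$\Qm(G)$ consists of the finite sums of terms $g\phi^2$ with
$g\in G\cup\{1\}$ and $\phi\in\RR[Y]$. Allowing only terms of degree at
most $2k$ gives $\Qm_k(G)$. The module is \emph{Archimedean} if it
contains $C-\sum Y_i^2$ for some constant $C$.

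\begin{theorem}[Putinar \cite{Put}]\label{th:put}
If $\Qm(G)$ is Archimedean and $f\in\RR[Y]_d$ is positive on $S$, then
some $\Qm_k(G)$ contains a neighborhood of $f$ in $\RR[Y]_d$.
\end{theorem}

The neighborhood comes from applying the usual statement to the
vertices of a small simplex around $f$.

A \emph{spectrahedral shadow} is an affine image of the solution set of
a linear matrix inequality. Every spectrahedral shadow
$\mathcal C\subseteq\Pd$ defines an SDP relaxation
\begin{equation}\label{eq:relax}
p^{\mathcal C}:=\inf\{c^Tx\mid f_x\in\mathcal C\}\ \ge\ p^*.
\end{equation}
The value $p_k^{\sos}$ of \cite{GS} corresponds to
$\mathcal C=\Qm_k(G)\cap\RR[Y]_d$. The \emph{Slater condition} asks
that some $f_x$ be positive on $S$.

\begin{definition}
Let $a_1,\dots,a_m,b\in\RR[Y]_d$. A set $\mathcal C\subseteq\Pd$ is
\emph{exact near $(P)$ in degree $d$} if $p^{\mathcal C}=p^*$ for all
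data in some neighborhood of $(a,b,c)$ in $\RR[Y]_d^{m+1}\times\RR^m$.
The relaxations $p_k^{\sos}$ are \emph{stably exact} at $(P)$ if for
every such $d$ this holds for $\Qm_k(G)\cap\RR[Y]_d$ with some $k$.
\end{definition}

The index set and its description $G$ are not perturbed.

\subsection{Regular and tame zeros}
Let $f\ge0$ on $S$, let $z\in Z(f)$, and put $J:=\{j\mid g_j(z)=0\}$.
The \emph{stratum} $M_z$ is the set of points of $S$ at which exactly
the inequalities in $J$ are active.

\begin{definition}\label{def:regular}
The zero $z$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] the vectors $\nabla h_i(z)$, $1\le i\le l$, and
$\nabla g_j(z)$, $j\in J$, are linearly independent;
\item[(R2)] when $\nabla f(z)$ is expanded in these vectors, every
$\nabla g_j(z)$ has a positive coefficient;
\item[(R3)] $z$ is isolated in $Z(f)$ in case $n-l-|J|=1$.
\end{enumerate}
\end{definition}

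Near a regular zero, $M_z$ is an analytic manifold of dimension
$e=n-l-|J|$. Let $r$ be the corank of the Hessian of $f|_{M_z}$ at $z$.
Choose affine functions $(\zeta,v):\RR^n\to\RR^r\times\RR^{e-r}$ that
vanish at $z$ and form a chart of $M_z$ in which the kernel of the
Hessian is $\{v=0\}$. Then $(h,g_J,\zeta,v)$ is a chart of $\RR^n$ at
$z$. By (R2), on a small box in this chart every polynomial of bounded
degree close to $f$ increases with each $g_j$, $j\in J$. Such a
polynomial is therefore nonnegative on the part of $S$ in the box as
soon as it is nonnegative on the part of $M_z$ in the box.

On $M_z$, the local minimum of $f$ over $v$ is attained at an analytic
function $v=\psi(\zeta)$. The \emph{residual function}
$\hat f(\zeta):=f(\zeta,\psi(\zeta))$ is nonnegative and has zero
Hessian at $0$. Hence
\[
\hat f(\zeta)=q(\zeta)+O(\|\zeta\|^5)
\]
with a nonnegative quartic form $q$, the \emph{residual quartic}. As a
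form on the kernel it does not depend on the chart, because $q(\xi)$ is
the least value of $\lim_{\tau\to0}\tau^{-4}f(\gamma(\tau))$ over the
analytic curves $\gamma$ in $M_z$ with $\gamma(0)=z$ and
$\gamma'(0)=\xi$. These notions make sense for any nonnegative analytic
germ.

\begin{definition}
A regular zero is \emph{tame} if $r\le1$, or if $r=2$ and $q$ is not
the square of a psd quadratic form (in particular $q\ne0$). Otherwise
it is \emph{wild}. A polynomial $f\ge0$ on $S$ with regular zeros is
\emph{tame} if $Z(f)$ is finite and all its zeros are tame.
\end{definition}

Minima of smooth functions were classified in low codimension by
Vasil'ev \cite{Vas}. We shall not need normal forms.

\section{Uniform degree bounds near tame polynomials}\label{sec:suff}

A \emph{family} at a real point is a sequence $\phi=(\phi_\nu)$ of
functions that are holomorphic on one complex neighborhood of the
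point, real at real points, and uniformly convergent. We suppress $\nu$
and write $\phi^\circ$ for the limit. A family is \emph{nonnegative} if
all its members are nonnegative on one real neighborhood. Throughout
this section, statements about families hold after passing to a
subsequence and shrinking the neighborhood. By Montel's theorem, a
uniformly bounded sequence thus gives a family. The implicit function
theorem and Weierstrass preparation are continuous under uniform
convergence, so they take families to families.

\subsection{Local sums of squares}
For a holomorphic matrix function $\Gamma$ of one variable let
$\Gamma^\sharp(\xi):=\overline{\Gamma(\bar\xi)}^{\,T}$. The first lemma
is a local form of classical spectral factorization.

\begin{lemma}\label{lem:one}
Consider families at $0\in\RR$.
\begin{enumerate}
\item[(i)] A nonnegative family is a sum of two squares of families.
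\item[(ii)] Let $N$ be a symmetric $2\times2$ matrix of families that
is psd at real points, with $N^\circ\not\equiv0$. Then
$N=\Gamma_1^T\Gamma_1+\Gamma_2^T\Gamma_2$ for matrices of families
$\Gamma_1,\Gamma_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix a small closed disc centered at $0$, and let $F\not\equiv0$ be
a member of the family. Let $\beta$ be the finite Blaschke product of
the disc formed from the zeros of $F$ in the open upper half disc, and
from those on the open real diameter with half their multiplicity. Then
$F/(\beta\beta^\sharp)$ has no zero in the open disc and is positive on
the diameter. The function $B=\beta\sqrt{F/(\beta\beta^\sharp)}$
satisfies $F=BB^\sharp$ and, by the maximum principle,
$|B|^2\le\max|F|$. Take $(B+B^\sharp)/2$ and $(B-B^\sharp)/2i$.

(ii) By symmetry assume $N_{11}^\circ\not\equiv0$. Weierstrass
preparation gives $N_{11}=U\pi\pi^\sharp$, where $U^\circ(0)>0$ and
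$\pi$ is a monic complex polynomial of fixed degree whose roots tend to
$0$. Write $\det N=BB^\sharp$ as in (i). Then
\[
\Gamma:=U^{-1/2}\begin{pmatrix}N_{11}&N_{12}\\0&B\end{pmatrix}
\quad\text{satisfies}\quad\Gamma^\sharp\Gamma=\pi\pi^\sharp N .
\]
At a root $\omega$ of $\pi$, this identity says that the ranges of
$\Gamma(\omega)$ and $\Gamma(\bar\omega)$ are orthogonal. If $\Pi$ is
the orthogonal projection onto the first of them, then
\[
\frac{\Pi\,\Gamma(\xi)}{\xi-\bar\omega}
+\frac{(I-\Pi)\Gamma(\xi)}{\xi-\omega}
\]
is holomorphic, and uniformly bounded by the maximum principle. It
satisfies the same identity with $\pi/(\xi-\omega)$ in place of $\pi$.
After removing all roots we have $N=\Gamma^\sharp\Gamma$. Write
$\Gamma=\Gamma_1+i\Gamma_2$ with $\Gamma_1,\Gamma_2$ real on the real
axis, and take real parts there.
\end{proof}

The next proposition is the central step. The resolvent cubic in its
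proof also appears in Pfister and Scheiderer's proof \cite{PS} of
Hilbert's theorem on ternary quartics.

\begin{prop}\label{prop:local}
Let $f$ be a nonnegative family at $0\in\RR^e$, and let $0$ be an
isolated real zero of $f^\circ$ which is tame. Then $f$ is a finite sum
$\sum\phi_i^2$ of squares of families, and $0$ is an isolated common
complex zero of the $\phi_i^\circ$.
\end{prop}
\begin{proof}
Solve $\partial_vf=0$ by a family $v=\psi(\zeta)$. Taylor's formula
gives
\[
f=f(\zeta,\psi(\zeta))+(v-\psi)^TH(v-\psi),\qquad H^\circ(0)\succ0 .
\]
By Cholesky factorization the last term is a sum of squares whose
limits vanish simultaneously only on $v=\psi^\circ(\zeta)$. So we may
assume $e=r$. The case $r=0$ is trivial, and $r=1$ follows from
Lemma~\ref{lem:one}(i). Let $r=2$.

\emph{Step 1: the resolvent.} Take linear coordinates $(\xi,\eta)$ with
$q(0,1)>0$. We apply Weierstrass preparation, discard a positive unit
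and shift $\eta$ by a family in $\xi$. This gives
\[
f=\eta^4+A(\xi)\eta^2+B(\xi)\eta+C(\xi).
\]
For small real $\xi$ all roots are small, so $f\ge0$ for all real
$\eta$. For any $\lambda$,
\begin{equation}\label{eq:gram}
f=(\eta^2+\lambda)^2+\begin{pmatrix}\eta&1\end{pmatrix}
N\begin{pmatrix}\eta\\1\end{pmatrix},\qquad
N=\begin{pmatrix}A-2\lambda&B/2\\B/2&C-\lambda^2\end{pmatrix}.
\end{equation}
Put $R(\xi,\lambda):=\det N$. For real $\xi$ write
$f=((\eta-t)^2+t_1^2)((\eta+t)^2+t_2^2)$ with $t\in\RR$ and
$t_1,t_2\ge0$. Direct substitution shows that
$R=2\prod_i(\lambda-\lambda_i)$, where
\[
\lambda_1=-t^2-t_1t_2\ \le\ \lambda_2=-t^2+t_1t_2\ \le\
\lambda_3=t^2+\tfrac12(t_1^2+t_2^2).
\]
At $\lambda_1$ and $\lambda_2$ the diagonal entries of $N$ are
$(t_1\pm t_2)^2$ and $t^2(t_1\mp t_2)^2$, and they are concave in
$\lambda$. Thus $N$ is psd for $\lambda\in[\lambda_1,\lambda_2]$. Our
aim is to find a family $\lambda(\xi)$ with values in this interval.
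Note that $\lambda_2=\lambda_3$ only if $f=(\eta^2+t_1^2)^2$.

The function $\xi^{-4}f^\circ(\xi,\xi\eta)$ is holomorphic, and at
$\xi=0$ it is the residual quartic in the present coordinates,
evaluated at $(1,\eta)$. Its resolvent is
$\xi^{-6}R^\circ(\xi,\xi^2\lambda)$. By tameness, the largest root of
this resolvent at $\xi=0$ is simple. Hence $\lambda_3^\circ$,
$\lambda_1^\circ+\lambda_2^\circ$ and
$(\lambda_2^\circ-\lambda_1^\circ)^2$ are analytic in $\xi$. The last
function is positive for small real $\xi\ne0$, since the zero of
$f^\circ$ is isolated, and so it is the square of an analytic function.
Consequently $R^\circ$ has holomorphic roots
$\alpha^\circ,\beta^\circ,\gamma^\circ$, all divisible by $\xi^2$, with
\[
\gamma^\circ=\lambda_3^\circ,\qquad
\beta^\circ-\alpha^\circ=\xi^\kappa u^\circ,\qquad
u^\circ(0)>0,\quad\kappa\ge2 .
\]
Fix $\rho>0$ so small that all functions so far are holomorphic near
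the disc $|\xi|\le3\rho$, and that on this disc
\begin{equation}\label{eq:sep}
u^\circ\ne0,\qquad
\xi^{-2}\big(\alpha^\circ+\sigma(\beta^\circ-\alpha^\circ)
-\gamma^\circ\big)\ne0\quad\text{for all }\sigma\in[0,1].
\end{equation}

\emph{Step 2: a space of candidates.} On the annulus
$\rho/2<|\xi|<3\rho$ the three limit roots are uniformly separated. So
for large $\nu$, $R$ has holomorphic roots $\alpha,\beta,\gamma$ there
which converge to them, and
$\{\alpha,\beta\}=\{\lambda_1,\lambda_2\}$ at real points. For a
function $F$ on the annulus, let $F_+$ and $F_-$ be the parts of its
Laurent series with nonnegative and with negative exponents. Put
\[
\Theta:=\log\frac{\beta-\alpha}{\xi^\kappa},\qquad
u:=\exp\Theta_+,\qquad\theta:=\alpha/u,
\]
where the branch of $\Theta$ is the one close to the real logarithm of
$u^\circ$. Then $u$ and $\theta_+$ are families, with limits $u^\circ$
and $\alpha^\circ/u^\circ$ on $|\xi|<3\rho$, and
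\begin{equation}\label{eq:ab}
\alpha=u(\theta_++\theta_-),\qquad
\beta=u(\theta_++\theta_-+\xi^\kappa\exp\Theta_-).
\end{equation}
We look for $\lambda=u(\theta_++p)$, with $p$ a real polynomial of
degree at most $\kappa$. The functions $L_i:=\lambda_i/u-\theta_+$,
$i=1,2$, converge uniformly on $[-\rho,\rho]$ to $\min\{0,\xi^\kappa\}$
and $\max\{0,\xi^\kappa\}$. Choose $p$ to minimize
\[
E(p):=\max_{[-\rho,\rho]}\max\{L_1-p,\ p-L_2,\ 0\}.
\]
As $E(p)\le E(0)\to0$, a subsequence of these polynomials converges to
a polynomial of degree at most $\kappa$ lying between $0$ and
$\xi^\kappa$. The limit is therefore $\sigma\xi^\kappa$ with
$\sigma\in[0,1]$. Thus $\lambda$ is a family, and
$\lambda^\circ=\alpha^\circ+\sigma(\beta^\circ-\alpha^\circ)$.

\emph{Step 3: $E(p)=0$ for large $\nu$.} Suppose that $E(p)>0$. The
sets where $L_1-p=E(p)$ and where $p-L_2=E(p)$ are closed and disjoint.
There are points $\xi_0<\dots<\xi_{\kappa+1}$ lying alternately in
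them. Otherwise some polynomial of degree at most $\kappa$ would be
positive on the first set and negative on the second, and adding a
small multiple of it would decrease $E$.

Let $\Delta(\xi):=R(\xi,\lambda(\xi))$. It is negative where $p<L_1$,
so it is not identically zero. We claim that $\Delta$ has at least two
zeros, with multiplicity, in each interval $(\xi_i,\xi_{i+1})$. Both
$p-L_1$ and $p-L_2$ vanish somewhere in this interval, so we need only
consider a common zero. There $R=\partial_\lambda R=0$. Also
$\partial_\xi R=0$: otherwise $\{R=0\}$ would locally be the graph of a
function $\xi(\lambda)$ with a critical point, and $R$ would have
nonreal roots for some nearby real $\xi$. Hence $\Delta'=0$ at that
point, which proves the claim. So $\Delta$ has at least $2\kappa+2$
zeros in $(\xi_0,\xi_{\kappa+1})$.

Choose $\rho'\in(\rho,2\rho)$ with $\Delta\ne0$ on $|\xi|=\rho'$. By
\eqref{eq:ab}, on the annulus
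\[
\Delta=2u^2\xi^{2\kappa}K_1K_2\,(\lambda-\gamma),\qquad
K_1:=\xi^{-\kappa}(p-\theta_-),\quad K_2:=K_1-\exp\Theta_- .
\]
The functions $K_i$ are holomorphic on $\{|\xi|>\rho/2\}\cup\{\infty\}$.
If $K_i$ has $n_i$ zeros in $\{|\xi|>\rho'\}\cup\{\infty\}$, its
winding number on $|\xi|=\rho'$ is $-n_i$. By \eqref{eq:sep}, the
winding number of $\lambda-\gamma$ is $2$ for large $\nu$. Therefore
$\Delta$ has exactly $2\kappa+2-n_1-n_2$ zeros in $|\xi|<\rho'$.

It follows that $n_1=0$, and that $\Delta$ has no zero in
$[-\rho',\xi_0]\cup[\xi_{\kappa+1},\rho']$. So $p-L_1$ and $p-L_2$ have
a common sign $\epsilon$ at $\rho'$, and the common sign
$(-1)^{\kappa+1}\epsilon$ at $-\rho'$. At each of these two points one
of them equals $\xi^\kappa K_1$. Hence $K_1(\rho')$ and $K_1(-\rho')$
have opposite signs. But $K_1$ is real on the real arc from $\rho'$
through $\infty$ to $-\rho'$, so it vanishes there. This contradicts
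$n_1=0$.

\emph{Step 4: conclusion.} The matrix $N$ in \eqref{eq:gram} is now psd
on $[-\rho,\rho]$. If $N^\circ\equiv0$, then
$f^\circ=(\eta^2+\lambda^\circ)^2$, and $\lambda^\circ\ge0$ because the
zero is isolated. This contradicts tameness. So Lemma~\ref{lem:one}(ii)
gives $f=\sum\phi_i^2$. A common zero of the $\phi_i^\circ$ is a
multiple root of $f^\circ(\xi,\cdot)$. A quartic and its resolvent have
proportional discriminants, and $R^\circ$ has distinct roots for small
complex $\xi\ne0$. Thus $\xi=0$, and then $\eta=0$.
\end{proof}

\subsection{From local to global certificates}
The proof below is a version for sequences of Scheiderer's
local--global principle \cite{Slocal}; see also \cite{BSS,KS}. For
nondegenerate zeros, Hermite interpolation and a polynomial cutoff are
also used in \cite{Hu}.

\begin{theorem}\label{th:suff}
Let $\Qm(G)$ be Archimedean, and let $f^\circ\in\Pd$ have regular zeros
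and be tame. Then there are an integer $k$ and a neighborhood
$\mathcal N$ of $f^\circ$ in $\RR[Y]_d$ with
$\mathcal N\cap\Pd\subseteq\Qm_k(G)$.
\end{theorem}
\begin{proof}
It suffices to show that every sequence $f$ in $\Pd$ with limit
$f^\circ$ has a subsequence in some $\Qm_k(G)$. By Theorem~\ref{th:put}
we may assume that $Z:=Z(f^\circ)$ is nonempty. Let $\mathcal M_z$ be
the set of finite sums of terms $g\phi^2$, with $g\in G\cup\{1\}$ and
$\phi$ a family at $z$. It contains $h_i\phi$ for every family $\phi$,
since $4\phi=(\phi+1)^2-(\phi-1)^2$.

\emph{Step 1: local certificates.} Let $z\in Z$. In the chart
$(h,g_J,\zeta,v)$, Taylor's formula and Proposition~\ref{prop:local}
give
\[
f=\sum_i\phi_i^2+\sum_{j\in J}g_ju_j+\sum_ih_iu_i',
\]
with $u_j^\circ(z)>0$ by (R2). Let $\chi$ be the vector of all the
$\phi_i$, $g_j$ ($j\in J$) and $h_i$. Each $u_j-g_j$ is a square near
$z$, so $f-\chi^T\chi\in\mathcal M_z$. Moreover $z$ is an isolated
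complex zero of $\chi^\circ$.

\emph{Step 2: univariate polynomials in the ideal of $\chi$.} Translate
$z$ to $0$. By the analytic Nullstellensatz, for some $N$ there are
real analytic vectors $\psi_i$ with $Y_i^N=\psi_i^T\chi^\circ$. Then
$\tau_i:=\psi_i^T\chi$ tends to $Y_i^N$ in the Banach algebra
$\mathcal B$ of real power series that converge absolutely on a small
closed polydisc. Let $\mathbf m$ be the vector of monomials with all
exponents below $N$, and let $\mathcal E$ be their span. The map
\[
\mathcal E\times\mathcal B^n\to\mathcal B,\qquad
(w_0,\dots,w_n)\mapsto w_0+\sum_{i\ge1}w_iY_i^N,
\]
has a bounded right inverse. So the maps with $\tau_i$ in place of
$Y_i^N$ have right inverses converging to it. Hence
$Y_i\mathbf m\equiv T_i\mathbf m$ modulo $(\tau_1,\dots,\tau_n)$, with
convergent cofactors and with real matrices $T_i$ that converge to
nilpotent matrices. Multiply by the adjugate of $Y_iI-T_i$ and read off
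the entry of the monomial $1$. This shows that the monic polynomial
$\det(Y_iI-T_i)$ is a combination of the entries of $\chi$ with
families as coefficients. In the original coordinates call this
polynomial $p_{i,z}(Y_i)$. Its roots tend to $z_i$.

\emph{Step 3: interpolation.} Put
\[
p_i:=\prod_{z\in Z}(Y_i-z_i)\,p_{i,z}(Y_i),\qquad
w:=\sum_{i=1}^np_i^2,\qquad
\Lambda:=\prod_{i=1}^n\{z_i\mid z\in Z\}.
\]
We claim that $f-w\in\mathcal M_z$ for all $z\in\Lambda$. If $z\in Z$,
then $(p_1,\dots,p_n)^T=\Psi\chi$ with $\Psi(z)=0$, so
$\chi^T\chi-w=\chi^T(I-\Psi^T\Psi)\chi$ is a sum of squares. If
$z\in S\setminus Z$, then $(f^\circ-w^\circ)(z)>0$ and $f-w$ is a
square. If $z\notin S$, some $g\in G$ is negative at $z$. Then
$-1=g\cdot(1/\sqrt{-g})^2$, and $\mathcal M_z$ contains every family.

Together these representations give one identity $f-w=\sum g\phi^2$ on
a complex neighborhood of $\Lambda$, which we take to be a product of
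unions of disjoint discs. Divide each $\phi$ successively by
$p_1^3,\dots,p_n^3$. The remainders $\tilde\phi$ are real polynomials
of bounded degree. They are given by Hermite's contour integral, so
they converge. Let $\sigma:=\sum g\tilde\phi^2$, which lies in a fixed
$\Qm_{k_0}(G)$. The polynomial $f-w-\sigma$ has remainder zero, so
Euclidean division writes it as $\sum p_i^3r_i$, with convergent
polynomials $r_i$ of bounded degree. Thus
\[
f=\sigma+\sum_ip_i^2U_i,\qquad U_i:=1+p_ir_i,\qquad
U_i^\circ=1\text{ on }Z.
\]

\emph{Step 4: cutoff.} Fix $\eps>0$ with $\eps w^\circ\le1/2$ on $S$,
and put $\omega:=1-\eps w$. For every integer $L\ge1$,
\[
f=\omega^{2L}\sigma+\sum_ip_i^2
\Big[\omega^{2L}U_i+\eps f\sum_{j=0}^{2L-1}\omega^j\Big].
\]
On $S$, the limit of the bracket is at least
$(\omega^\circ)^{2L}(U_i^\circ+2L\eps f^\circ)$. This is positive on
$S$ when $L$ is large. Fix such an $L$. By Theorem~\ref{th:put} the
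brackets eventually lie in one $\Qm_{k_1}(G)$, and the theorem follows.
\end{proof}

\section{Obstructions for all SDP relaxations}\label{sec:obs}

Let $V$ be a finite-dimensional space of bounded semialgebraic
functions on $S$, and let $\Sigma V^2$ be the cone of sums of squares
of its elements. Each such sum can be written with $\dim V$ squares,
and a pointwise bounded sequence in $V$ is bounded. Hence $\Sigma V^2$
is closed under pointwise limits. We identify polynomials with their
restrictions to $S$ when we speak of membership in this cone. This
section proves the following statement.

\begin{theorem}\label{th:obs}
Let $f\ge0$ on $S$ have regular zeros and not be tame. Let
$T\subseteq Z(f)$ be finite. Then there is a degree $d$ with the
following property. For every $V$ as above and every $\eps>0$ there is
$F\in\Pd\setminus\Sigma V^2$ with $\|F-f\|<\eps$ that has a zero in $S$
within distance $\eps$ of each point of $T$. If $f$ has a wild zero and
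$T=\emptyset$, one can take $d=\max\{6,\deg f\}$.
\end{theorem}

\subsection{Two lemmas}
The first lemma is the factorization principle of
\cite{GPT,Sshadow,Faw}. The idea of testing it at a generic point, used
in Section~\ref{sec:wild}, is Scheiderer's \cite{Sshadow}.

\begin{lemma}\label{lem:fact}
Every spectrahedral shadow $\mathcal C\subseteq\Pd$ is contained in
some $\Sigma V^2$.
\end{lemma}
\begin{proof}
Let $\mathcal C=\{\pi(w)\mid A(w)\succeq0\}$ be nonempty, with $\pi$
and $A$ affine. Restrict to the affine hull of the feasible $w$, remove
the common kernel, and append a constant block $1$. The inequality is
then strictly feasible. By SDP duality, for each $y\in S$ there is
$B(y)\succeq0$ with $\pi(w)(y)=\langle A(w),B(y)\rangle$ for all $w$.
Select $B$ semialgebraically. For feasible $w$ we get
$\pi(w)(y)=\|A(w)^{1/2}B(y)^{1/2}\|^2$. Let $V$ consist of the bounded
functions in the span of the entries of $B^{1/2}$.
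\end{proof}

The second lemma produces the zeros near $T$.

\begin{lemma}\label{lem:zeros}
Let $y_1,\dots,y_N\in S$ be the centers of disjoint closed balls $B_i$
of radius $R$. Let $F,\omega$ be polynomials, nonnegative on $S$, and
let $\sigma\ge0$ satisfy $F(y_i)\le\sigma\omega(y_i)$ for all $i$. Then
there is $p\in\RR[Y]_{2N}$ with $\|p\|\le C\sigma$ such that
$F+\omega p$ is nonnegative on $S$ and has a zero in each $B_i\cap S$.
The constant $C$ depends only on $N$, $R$ and $S$.
\end{lemma}
\begin{proof}
For $\mu\in[0,\sigma]^N$ put
\[
p_\mu(y):=\sum_i\big(\sigma R^{-2}\|y-y_i\|^2-\mu_i\big)
\prod_{j\ne i}\frac{\|y-y_j\|^2}{\|y_i-y_j\|^2}.
\]
The $i$-th summand is nonnegative outside $B_i$. The continuous
function $m_i(\mu):=\min_{B_i\cap S}(F+\omega p_\mu)$ is nonnegative
when $\mu_i=0$. It is nonpositive when $\mu_i=\sigma$, as one sees at
$y_i$. By the Poincar\'e--Miranda theorem all the $m_i$ vanish at some
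$\mu$.
\end{proof}

\subsection{Wild zeros}\label{sec:wild}
We use Zeuthen's theorem that every smooth real plane quartic has a
real bitangent line \cite{Zeu}; see also \cite{PSV}. For a smooth
positive definite ternary quartic the two points of contact are
complex conjugate. So its restriction to some plane in $\RR^3$ is the
square of a positive definite quadratic form.

\begin{proof}[Proof of Theorem~\ref{th:obs} when $f$ has a wild zero $z$]
Let $M:=M_z$. We may assume that $\eps$ is less than a third of the
mutual distances in $T\cup\{z\}$.

\emph{Step 1: reduction to one type of zero.} We add to $f$ arbitrarily
small polynomials of degree at most $6$ that are nonnegative on $S$ and
vanish to second order at $z$. This preserves the regularity of $z$.
Adding a polynomial in $\zeta$ alone adds it to $\hat f$.

If $r=2$, then $q=Q^2$ with $Q$ psd, and we add
$(Q+\delta\|\zeta\|^2)^2-Q^2$ with small $\delta>0$. If $r\ge3$, we
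first add a small generic positive definite quartic in $\zeta$. Then
$q$ is smooth and positive definite on a chosen three-dimensional
subspace. By Zeuthen's theorem we can write $\zeta=(\zeta',\zeta'')$,
with $\zeta'\in\RR^2$, so that $q(\zeta',0)$ is the square of a
positive definite form. Next we add $\delta\|\zeta''\|^2$. The minimum
over $\zeta''$ is now attained at $\zeta''=O(\|\zeta'\|^3)$, so the new
corank is $2$ and the new residual quartic is $q(\zeta',0)$.

In both cases a linear change lets us identify the residual variables
with $\zeta\in\CC$ and assume $q=|\zeta|^4$. Add a small positive
multiple of
\[
|\zeta|^4+\delta'\operatorname{Re}\zeta^5+\|y-z\|^6,
\]
where $|\delta'\zeta|\le1$ on $S$. For all but at most one $\delta'$,
the quintic part of the residual function is not divisible by
$|\zeta|^2$. After rescaling $\zeta$ we have a polynomial $f_1\ge0$ on
$S$, as close to $f$ as we wish, with $Z(f_1)=\{z\}$ and
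\begin{equation}\label{eq:jet}
\hat f_1=|\zeta|^4+q_5(\zeta)+O(|\zeta|^6),\qquad
|\zeta|^2\nmid q_5,
\end{equation}
where $q_5$ is a real quintic form.

\emph{Step 2: moving the zero.} The functions in $V$ are analytic on a
dense open subset of $M$ near $z$. Choose $z'$ in it, close to $z$. Add
to $f_1$ the polynomial of degree at most $5$ in the chart coordinates
that makes the $5$-jet on $M$ at $z'$ equal to the translate of the
$5$-jet of $f_1$ at $z$. The result $f_2$ tends to $f_1$ as $z'\to z$.
Recenter the chart at $z'$. The residual function $\hat f_2$ again has
the expansion \eqref{eq:jet}. By Taylor's theorem there are a
neighborhood $U$ of $z$ in $M$ and a constant $C$, both independent of
$z'$, such that on $U$
\[
f_2\ge\hat f_2\ge|\zeta|^4-C|\zeta|^5,\qquad C|\zeta|\le\tfrac12 .
\]

\emph{Step 3: a shrinking circle.} For small $\rho>0$ put
\[
H_\rho:=f_2-2\rho^2|\zeta|^2+\rho^4+32C\rho^5 .
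\]
On $U$ we have $H_\rho\ge(|\zeta|^2-\rho^2)^2-C|\zeta|^5+32C\rho^5$.
This is nonnegative for $|\zeta|\le2\rho$. It is also nonnegative for
$|\zeta|\ge2\rho$, where the square is at least $\frac9{16}|\zeta|^4$.
Since $H_\rho$ is close to $f_1$, whose only zero $z$ is regular,
$H_\rho\ge0$ on $S$. Let $\Omega\subseteq M$ be the surface
$v=\psi(\zeta)$ on which $f_2=\hat f_2$. On the circle $|\zeta|=\rho$
in $\Omega$ we have $H_\rho=O(\rho^5)$. Hence
$\min_SH_\rho=O(\rho^5)$. The minimum is attained at a point $z_\rho$,
which is within $\eps/2$ of $z$ if $H_\rho$ is close enough to $f_1$.

Apply Lemma~\ref{lem:zeros} to $H_\rho-\min_SH_\rho$, the points of
$T\setminus\{z\}$, the radius $\eps/2$ and
$\omega(y)=\|y-z_\rho\|^2\|y-z'\|^6$. If there are no such points, take
$p=0$. Since $f$ vanishes on $T$, we can take $\sigma=O(\|H_\rho-f\|)$.
So if $f_1$ and then $z'$ were chosen suitably, for all small $\rho$
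the polynomial
\[
F_\rho:=H_\rho-\min_SH_\rho+\omega p
\]
is nonnegative on $S$, is within $\eps$ of $f$, and has the required
zeros. Its degree is at most $\max\{\deg f,\,8+2|T|\}$, and at most
$\max\{\deg f,6\}$ if $T=\emptyset$. On $\Omega$ it is still
$O(\rho^5)$ for $|\zeta|=\rho$. Every limit of $F_\rho|_\Omega$ as
$\rho\to0$ has the expansion \eqref{eq:jet}.

Suppose that $F_\rho=\sum_i\phi_{i,\rho}^2$ with $\phi_{i,\rho}\in V$
for all small $\rho$. Along a sequence $\rho\to0$ we have
$\phi_{i,\rho}\to\phi_i$ in $V$. Restrict to $\Omega$, and let
$c_{i,\rho}$ be the coefficient of $\zeta^2$ in the Taylor series of
$\phi_{i,\rho}$ in $\zeta,\bar\zeta$. The second Fourier coefficient of
$\phi_{i,\rho}$ on the circle $|\zeta|=\rho$ is
$c_{i,\rho}\rho^2+O(\rho^4)$. It is also $O(\rho^{5/2})$, so
$c_{i,\rho}\to0$. The function $\phi_i$ is real, and it is
$O(|\zeta|^2)$ by \eqref{eq:jet}. Its quadratic part is therefore a
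multiple of $|\zeta|^2$. Then $|\zeta|^2$ divides the quintic part of
$\sum\phi_i^2$, contrary to \eqref{eq:jet}.
\end{proof}

\subsection{Infinitely many zeros}
The model for the remaining case is the perturbation
\[
\big((1+\delta Y_1)Y_2-t\big)^2+\eta Y_2^3+Ct^3
\]
of $Y_2^2$. We imitate it with the flow of a vector field, and we shift
it away from the zero set, along which the functions in $V$ may be
singular.

\begin{proof}[Proof of Theorem~\ref{th:obs} when $f$ has no wild zero]
Now $Z(f)$ is infinite. So it contains a nonsingular analytic arc in
one stratum $M$, and $\dim M\ge2$ along the arc by (R3). Suppose that
the Hessian of $f|_M$ vanished all along the arc. As no zero is wild,
this would force $\dim M=2$. Moreover $f|_M$ would vanish to order four
along the arc, so $q$ would be the fourth power of a linear form,
possibly zero. Such a zero is wild. Hence the Hessian is positive on
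some tangent vector $\mathbf v$ of $M$ at some point $z$ of the arc.

\emph{Step 1: a flow.} Let $\mathsf J$ be the Jacobian matrix of the
constraints active at $z$, including the equations. Define the
polynomial vector field
\[
D:=\Big(\prod_{j:\,g_j(z)>0}g_j\Big)
\big(\det(\mathsf J\mathsf J^T)I
-\mathsf J^T\operatorname{adj}(\mathsf J\mathsf J^T)\,\mathsf J\big)
\mathbf v,
\]
regarded as a derivation of $\RR[Y]$. Then $Dh_i=0$ and $Dg_j\in(g_j)$
for all $i,j$. So the flow $\Phi_\tau$ of $D$ preserves $S$ and is
defined on $S$ for all $\tau\in\RR$. The functions
$\tau\mapsto f(\Phi_\tau y)$, $y\in S$, are nonnegative and have
uniformly bounded second derivatives. Therefore
\begin{equation}\label{eq:gl}
|Df|\le C\sqrt f,\qquad
\big|\sqrt{f\circ\Phi_\tau}-\sqrt f\big|\le C|\tau|\quad\text{on }S.
\end{equation}
Put $c_j:=D^jf/j!$. As $D(z)$ is a positive multiple of $\mathbf v$, we
have $c_2>0$ on a subarc $X$. Let $\ell$ be a coordinate function that
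is not constant on $X$.

\emph{Step 2: the perturbations.} Let $w:=1+\delta\ell$, with $\delta$
so small that $1/2\le w\le2$ on $S$. For $\eta>0$ and $0<t<1$ put
\[
H_t:=w^2f-t\,w\,Df+\tfrac12t^2D^2f+\eta\,f\,Df+C_1t^3 .
\]
With $\tilde f(y):=f(\Phi_{-t/w(y)}y)\ge0$, the first three terms equal
$w^2\tilde f+O(t^3)$ on $S$. By \eqref{eq:gl},
$|fDf|\le C(\sqrt{\tilde f}+2Ct)^3\le C'(\tilde f+t^3)$. So $H_t\ge0$
on $S$ if $\eta$ is small and $C_1$ is large. For $y\in Z(f)$ we have
$f(\Phi_\tau y)=c_2\tau^2+c_3\tau^3+O(\tau^4)$, and hence
\begin{align}
H_t(\Phi_\tau y)&=w^2c_2\tau^2+\beta\tau^3+O(\tau^4+t|\tau|+t^2),
\label{eq:e1}\\
H_t(\Phi_{t/w}y)&=O(t^3).\label{eq:e2}
\end{align}
Here the coefficients are evaluated at $y$, and
\[
\beta:=w^2c_3+2w\,c_2\,Dw+2\eta c_2^2 .
\]

Set $t=\rho^4$. For large $C_2$ the polynomial
\[
\sum_{j=0}^{11}\frac{(-\rho)^j}{j!}D^jH_t+C_2\rho^{12}
\]
is nonnegative on $S$, and it equals
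$H_t\circ\Phi_{-\rho}+O(\rho^{12})$ there. By \eqref{eq:e2} it is
$O(\rho^{12})$ at the points $\Phi_{\rho+t/w(y)}y$, $y\in T$. Apply
Lemma~\ref{lem:zeros} at these points, with $\omega=1$ and a fixed
small radius. We obtain $F_\rho\in\Pd$, with $d$ depending only on
$\deg f$, $G$ and $|T|$, such that
\begin{equation}\label{eq:F}
F_\rho=H_{\rho^4}\circ\Phi_{-\rho}+O(\rho^{12})\quad\text{on }S.
\end{equation}
As $\rho\to0$ it tends to $w^2f+\eta fDf$. Fix a small $\eta>0$. For
all small $\delta$ and $\rho$, the polynomial $F_\rho$ is within $\eps$
of $f$ and has the required zeros. Suppose that all these polynomials
belong to $\Sigma V^2$.

\emph{Step 3: a finite-dimensional space on $X$.} For $y\in S$ select,
semialgebraically in $(y,\tau)$, a point $\Gamma(y,\tau)$ of $S$
nearest to $\sum_{j\le11}\tau^j(D^jY)(y)/j!$. Then
$\Gamma(y,\tau)=\Phi_\tau y+O(\tau^{12})$. For $\phi\in V$, the bounded
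semialgebraic function $\tau\mapsto\phi(\Gamma(y,\tau))$ satisfies a
nonzero polynomial equation whose degree is bounded independently of
$y$. Apply Puiseux's theorem to a basis of $V$. There is an integer $K$
such that, for each $y\in X$ and $\tau\downarrow0$,
\begin{equation}\label{eq:pui}
\phi(\Gamma(y,\tau))=\sum_{0\le j<6K}\phi_j(y)\tau^{j/K}+O(\tau^6),
\end{equation}
uniformly on bounded subsets of $V$. The functions $\phi_j$ depend
linearly on $\phi$, so they span a finite-dimensional space $W$ of
functions on $X$. This space does not depend on $\delta$. From now on,
the constants in $O(\cdot)$ may depend on $y$ and $\delta$.

\emph{Step 4: the contradiction.} Write $F_\rho=\|\phi_\rho\|^2$, where
$\phi_\rho$ is a vector of $\dim V$ elements of $V$. These stay bounded
as $\rho\to0$. For $|\xi|\le1/2$ let $u(y,\xi)$ be $\rho^{-1}$ times
the finite sum in \eqref{eq:pui} for $\phi_\rho$, evaluated at
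$\tau=\rho(1+\xi)$. By \eqref{eq:e1}--\eqref{eq:pui},
\begin{align}
\|u(y,\xi)\|^2&=w^2c_2\xi^2+\rho\beta\xi^3+O(\rho^2)
\quad\text{uniformly in }\xi,\label{eq:u1}\\
u(y,\rho^3/w)&=O(\rho^5).\label{eq:u2}
\end{align}
Expand $u=A_0+A_1\xi+A_2\xi^2+\cdots$. For each $\rho$, the entries of
each $A_i$ lie in $W$ as functions of $y$. For each $y$, the entries of
$u$ lie in the span of the functions $(1+\xi)^{j/K}$, $0\le j<6K$, and
they are bounded by \eqref{eq:u1}. Hence each derivative of $u$ in
$\xi$ is bounded as $\rho\to0$. Now \eqref{eq:u2} gives
$A_0+A_1\rho^3/w=O(\rho^5)$, so that
\[
A_0=O(\rho^3),\qquad A_1=-w\rho^{-3}A_0+O(\rho^2).
\]
The error term in \eqref{eq:u1} also lies in a fixed finite-dimensional
space of analytic functions of $\xi$. We may thus compare the
coefficients of $\xi^3$, and obtain
\[
2A_1^TA_2+2A_0^TA_3=\rho\beta+O(\rho^2).
\]
The last two displays show that, pointwise on $X$,
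\[
\beta/w=\lim_{\rho\to0}\big(-2\rho^{-4}A_0^TA_2\big).
\]
So $\beta/w$ lies in the finite-dimensional space $W'$ spanned by the
products of two elements of $W$. By the formula for $\beta$,
\[
\frac{c_2^2}{1+\delta\ell}\in
W'+\operatorname{span}\{c_3,\ \ell c_3,\ c_2D\ell\}
\]
for all small $\delta$. The space on the right does not depend on
$\delta$. The functions on the left are linearly independent, because
$c_2>0$ on $X$ and $\ell$ takes infinitely many values there. This is a
contradiction.
\end{proof}

\section{Characterization of stable exactness}\label{sec:main}

\subsection{Cones of nonnegative polynomials}

\begin{theorem}\label{th:cone}
Let $\Qm(G)$ be Archimedean, and let $f\ge0$ on $S$ have regular zeros.
The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is tame.
\item[(ii)] For every $d\ge\deg f$ there are $k$ and a neighborhood
$\mathcal N$ of $f$ in $\RR[Y]_d$ with
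$\mathcal N\cap\Pd\subseteq\Qm_k(G)$.
\item[(iii)] For every $d\ge\deg f$ there is a neighborhood
$\mathcal N$ of $f$ in $\RR[Y]_d$ such that $\mathcal N\cap\Pd$ is a
spectrahedral shadow.
\end{enumerate}
If $Z(f)$ is finite, it suffices to require \textup{(ii)} or
\textup{(iii)} for one $d\ge\max\{6,\deg f\}$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:suff} shows that (i) implies (ii). In (ii) we may take
for $\mathcal N$ a closed cube. Then
$\mathcal N\cap\Pd=\mathcal N\cap\Qm_k(G)$, which gives (iii). Finally,
(iii) implies (i) by Lemma~\ref{lem:fact} and Theorem~\ref{th:obs} with
$T=\emptyset$. The last assertion follows from the degree bound in that
theorem.
\end{proof}

\subsection{LSIPP problems}

\begin{theorem}\label{th:main}
Let $\Qm(G)$ be Archimedean. Suppose that \eqref{eq:P} satisfies the
Slater condition, that its set of minimizers is nonempty and bounded,
and that $f_x$ has regular zeros for every minimizer $x$. The following
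are equivalent.
\begin{enumerate}
\item[(i)] The slack polynomial of every minimizer is tame.
\item[(ii)] The relaxations $p_k^{\sos}$ are stably exact at $(P)$.
\item[(iii)] For every $d$ at least the degree of the data, some
spectrahedral shadow $\mathcal C\subseteq\Pd$ is exact near $(P)$ in
degree $d$.
\end{enumerate}
In that case, for each $d$ the order $k$ can be chosen so that every
nearby problem and its $k$-th relaxation have the same minimizers.
\end{theorem}
\begin{proof}
Assume (i). We recall the standard stability argument (cf.\ \cite{GL}).
Let a sequence of data tend to $(a,b,c)$. Every Slater point of $(P)$
is eventually feasible. A sequence of feasible points whose objective
values are bounded above is bounded. Otherwise we would obtain a
direction $u\ne0$ with $a^Tu\ge0$ on $S$ and $c^Tu\le0$, and the
optimal set of $(P)$ would be unbounded. So nearby problems have
minimizers, and these are uniformly bounded. Their limit points
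minimize $(P)$, because Slater points are dense in its feasible set.

The slack polynomials of the minimizers of $(P)$ form a compact set.
Cover it by finitely many of the neighborhoods given by
Theorem~\ref{th:suff}. For one $k$, the slack polynomial of every
minimizer of every nearby problem then lies in $\Qm_k(G)$. This proves
(ii) and the last assertion. Clearly (ii) implies (iii).

Now let $x^*$ be a minimizer for which $f:=f_{x^*}$ is not tame. Since
$S$ is compact and the Slater condition holds, the Karush--Kuhn--Tucker
theorem \cite{GL} gives a finite set $T\subseteq Z(f)$ and numbers
$\mu_z\ge0$ with $c=\sum_{z\in T}\mu_za(z)$. Take $d$ as in
Theorem~\ref{th:obs} and at least the degree of the data. Let
$\mathcal C\subseteq\Pd$ be any spectrahedral shadow, and take $V$ from
Lemma~\ref{lem:fact}. Theorem~\ref{th:obs} gives
$F\in\Pd\setminus\Sigma V^2$ arbitrarily close to $f$, with a zero $z'$
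arbitrarily close to each $z\in T$. Put
\[
b':=b+F-f,\qquad c':=\sum_{z\in T}\mu_za(z').
\]
For the data $(a,b',c')$ the point $x^*$ has slack polynomial $F$, and
every feasible $x$ satisfies
\[
c'^T(x-x^*)=\sum_{z\in T}\mu_z\big(a(z')^Tx+b'(z')\big)\ge0 .
\]
The set $\mathcal K:=\{x\mid a^Tx+b'\in\Sigma V^2\}$ is closed and
convex. It consists of feasible points, contains the feasible set of
\eqref{eq:relax}, and does not contain $x^*$. Choose $u$ with
$u^T(x-x^*)\ge1$ on $\mathcal K$. For the data $(a,b',c'+\tau u)$ with
$\tau>0$ we get
\[
p^{\mathcal C}\ge(c'+\tau u)^Tx^*+\tau>(c'+\tau u)^Tx^*\ge p^* .
\]
These data are arbitrarily close to $(a,b,c)$, so (iii) fails.
\end{proof}

\begin{remark}
The degree in the negative direction cannot be arbitrary. On a sphere,
for example, the S-lemma makes the first order exact for all data of
degree at most two. Note also that stable exactness is stronger than
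finite convergence at $(P)$ itself. In each negative example below, the
optimal slack polynomial is a sum of squares.
\end{remark}

The following examples concern the problem
$\inf\{x\mid x+f(y)\ge0,\ \forall y\in S\}$ with $\min_Sf=0$. Its
unique minimizer has slack polynomial $f$.

\begin{example}
Let $S$ be the unit disc, defined by $1-Y_1^2-Y_2^2\ge0$. For
\[
f=Y_1^4+\lambda Y_1^2Y_2^2+Y_2^4,\qquad\lambda>-2,
\]
the relaxations are stably exact if and only if $\lambda\ne2$. They are
stably exact for $Y_1^2Y_2^2+Y_1^{2i}+Y_2^{2j}$ with any $i,j\ge2$.
They are not for $Y_1^4+Y_2^6$, nor for $Y_1^4+Y_2^4+Y_3^4$ on the unit
ball of $\RR^3$.\hfill$\square$
\end{example}

\begin{example}
Let $S$ be the unit sphere in $\RR^3$, so that all zeros are regular.
The Motzkin form
$Y_1^4Y_2^2+Y_1^2Y_2^4-3Y_1^2Y_2^2Y_3^2+Y_3^6$ has twelve zeros on $S$.
Four of them violate the second order sufficient condition, but the
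Hessian is nonzero at all twelve. Hence, in each degree, one order
certifies all nonnegative polynomials near this form. In contrast,
$Y_3^2$ vanishes on a circle. For large $d$, no neighborhood of $Y_3^2$
in $\Pd$ is a spectrahedral shadow.\hfill$\square$
\end{example}

\section{Conclusion}\label{sec:con}
Under the assumptions of Theorem~\ref{th:main}, stable exactness is
decided by the finiteness of the active index sets and by derivatives
of order at most four at their points. In this setting the
sum-of-squares relaxations are stably exact whenever any SDP
relaxations of the form \eqref{eq:relax} are. Two questions remain. Our
bound on the order comes from compactness and is not explicit. We have
also not treated active indices that fail to be regular, such as
boundary points without strict complementarity.

\end{document}
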